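# The Exact Complexity of Blockwise Restarts and Compression in Agnostic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2026) proposed AFL-BR, which periodically restarts the dual weights of nonconvex agnostic federated learning, and AFL-Com, which adds bidirectional compression. They proved that $O((\log m)^2\varepsilon^{-8})$ rounds suffice for $m$ workers. We determine the worst-case complexity of both algorithms under the best step sizes and block length. AFL-BR needs $\Theta(\varepsilon^{-7}\log m)$ rounds. The obstruction is a resonance between the restart period and the primal–dual oscillation, and it occurs even for linear losses in one dimension. AFL-Com needs $\Theta(\varepsilon^{-7}\log m+\delta^{-2}\varepsilon^{-4})$ rounds for general $\delta$-approximate compressors. For additive-and-idempotent compressors with shared randomness, $\delta^{-2}$ becomes $\delta^{-1}$, which is again tight. Finally, random block lengths remove the resonance and reduce the first term to $O(\varepsilon^{-6}\log m)$.

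## 1 Introduction

Agnostic federated learning (AFL; Mohri et al., 2019) trains one model for the worst of $m$ workers. With local objectives $R_i(w)=\mathbb E_{z\sim P_i}[\ell(w;z)]$ and the probability simplex $\Delta_m$, the problem is
$$\min_{w\in\mathbb R^d}\ \Phi(w),\qquad \Phi(w)=\max_{q\in\Delta_m}\phi(w,q),\qquad \phi(w,q)=\sum_{i=1}^m q_iR_i(w).$$
For smooth nonconvex $R_i$, Bai et al. (2026) pair stochastic gradient descent on $w$ with exponential weights on $q$, which are reset every $B$ rounds. Their guarantees leave two questions open.

1. Is the exponent $8$ a property of the restarts or of the analysis?
2. The compression level $\delta$ multiplies their leading term, so their bounds allow only a polylogarithmic saving in communication. How much compression do the algorithms tolerate, and do their two compressor classes really differ?

We answer both questions with matching upper and lower bounds (Table 1).

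**Table 1: Rounds needed for $\varepsilon$-stationarity.** $\mathcal C_{\rm AI}$ denotes additive-and-idempotent compressors, and SR denotes shared randomness.

| Algorithm | Bai et al. (2026) | Best tuning (Theorems 1–3) | Random block lengths (Theorem 4) |
|---|---|---|---|
| AFL-BR | $O(\varepsilon^{-8}\log^2m)$ | $\Theta(\varepsilon^{-7}\log m)$ | $O(\varepsilon^{-6}\log m)$ |
| AFL-Com, general | $O(\varepsilon^{-8}(\log^2m+\delta^{-8}))$ | $\Theta(\varepsilon^{-7}\log m+\delta^{-2}\varepsilon^{-4})$ | $O(\varepsilon^{-6}\log m+\delta^{-2}\varepsilon^{-4})$ |
| AFL-Com, $\mathcal C_{\rm AI}$ with SR | $O(\varepsilon^{-8}(\log^2m+\delta^{-4}))$ | $\Theta(\varepsilon^{-7}\log m+\delta^{-1}\varepsilon^{-4})$ | $O(\varepsilon^{-6}\log m+\delta^{-1}\varepsilon^{-4})$ |

We make four contributions.

1. We improve all three convergence theorems of Bai et al. without changing the algorithms.
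2. We prove a lower bound for every tuning of AFL-BR. For small $\varepsilon$ it matches the upper bound up to an absolute constant, in all problem parameters.
3. We prove matching lower bounds for both compressor classes, which separates them.
4. We show that random block lengths save a factor $1/\varepsilon$, so the exponent $7$ is caused by periodicity.

The lower bounds concern these two algorithms. They are not oracle lower bounds for AFL.

## 2 Related Work

### 2.1 Agnostic Federated Learning and Nonconvex–Concave Optimization

Sagawa et al. (2020) use exponential weights for the worst-group objective. Blockwise analyses giving $O(\varepsilon^{-8})$ appear in Lin et al. (2020) and underlie Deng et al. (2020). Proximal-point methods with inner loops reach $\tilde O(\varepsilon^{-6})$ (Rafique et al., 2022; Zhang et al., 2022). We borrow from them the saddle point of the proximal subproblem, but use it only in the analysis.

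Wu et al. (2026) prove an $\Omega(\varepsilon^{-6})$ bound for zero-respecting methods on general nonconvex–concave problems. Algorithm-specific lower bounds are known for Euclidean descent–ascent methods (Mahdavinia et al., 2022; Li et al., 2026). We know of none for restarted weights.

Two of our ideas have precedents elsewhere. Simultaneous multiplicative updates increase an energy function in zero-sum games (Bailey and Piliouras, 2018). In Hamiltonian Monte Carlo, a fixed trajectory length can resonate, and randomizing it is the classical remedy (Mackenzie, 1989).

### 2.2 Communication Compression

For minimization, virtual iterates confine the cost of error feedback to a term that vanishes with the step size (Karimireddy et al., 2019), and we use the same device. Huang et al. (2022) prove an $\Omega(\delta^{-1}\varepsilon^{-2})$ round bound for smooth average losses. The terms of order $\varepsilon^{-4}$ that we obtain come from the kinks of $\Phi$.

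## 3 The Exact Complexity of AFL-BR

### 3.1 Problem Setup and Existing Guarantees

We use the setting of Bai et al. Let $F(w)=\min_y\{\Phi(y)+L\|y-w\|^2\}$ be the Moreau envelope, let $\operatorname{prox}(w)$ be the minimizer, and let $\Gamma^2=G^2+\sigma_w^2$. An *instance* consists of a dimension, an initial point $w_1$ and $m$ workers satisfying the following assumptions.

**Assumption 1.** Each $R_i$ is $L$-smooth, $\|\nabla R_i\|\le G$, and $F(w_1)-\inf\Phi\le\Delta$.

**Assumption 2.** Stochastic gradients are unbiased, with variance at most $\sigma_w^2$.

**Assumption 3.** The loss noise $\xi=\ell(w;z)-R_i(w)$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma_q^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma_q>0$.

In round $t$, worker $i$ draws a fresh sample and computes a gradient $g_t^{(i)}$ and a loss $\hat R_{t,i}$ at $w_t$. The rounds are divided into consecutive blocks of length $B$. **AFL-BR** sets
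$$q_{t,i}\propto\exp\Big(\eta_q\sum_{j<t,\ j\text{ in the block of }t}\hat R_{j,i}\Big),\qquad g_t=\sum_iq_{t,i}g_t^{(i)},\qquad w_{t+1}=w_t-\eta g_t .$$
It outputs a point $\hat w$ drawn uniformly from $w_1,\dots,w_T$.

A compressor $\mathcal C$ is *$\delta$-approximate* if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. It belongs to $\mathcal C_{\rm AI}$ if every realization is also additive and idempotent. Under SR, all nodes use the same realization within a round. **AFL-Com** keeps the rule for $q_t$, starts with zero residuals, and sets
$$\begin{aligned}
d_t^{(i)}&=\mathcal C\big(e_t^{(i)}+q_{t,i}g_t^{(i)}\big),& e_{t+1}^{(i)}&=e_t^{(i)}+q_{t,i}g_t^{(i)}-d_t^{(i)},\\
d_t&=\mathcal C\big(\hat e_t+\textstyle\sum_id_t^{(i)}\big),& \hat e_{t+1}&=\hat e_t+\textstyle\sum_id_t^{(i)}-d_t,\qquad w_{t+1}=w_t-\eta d_t .
\end{aligned}$$
We write $\rho=0$ for AFL-BR, $\rho=\delta^{-2}$ for general compressors, and $\rho=\delta^{-1}$ for $\mathcal C_{\rm AI}$ with SR.

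**Definition 1.** A tuning $(\eta,\eta_q,B,T)$ is *$\varepsilon$-successful* if the error $\mathbb E\|\nabla F(\hat w)\|$ is at most $\varepsilon$ on every instance and, for AFL-Com, with every compressor of the given class. It may depend on $\varepsilon,m,\delta,L,G,\sigma_w,\sigma_q$ and $\Delta$.

Throughout, $c$ and $C$ are positive absolute constants. The threshold $\varepsilon_0>0$ depends only on $L,G,\sigma_w,\sigma_q$ and $\Delta$.

**Existing guarantees and motivation.** Bai et al. compare the weights in a block with the best response at its first iterate. This costs a term linear in the length of the path traveled in the block. We compare them with the multiplier of a proximal subproblem instead. The cost is then quadratic in the displacement of a virtual iterate that takes uncompressed steps.

### 3.2 Matching Upper and Lower Bounds

**Theorem 1.** Let $m\ge2$, $B\le T$, $\eta LB\le1$ and $\eta_q=\sigma_q^{-1}\sqrt{2\ln m/B}$. Then AFL-BR and AFL-Com satisfy
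$$\mathbb E\|\nabla F(\hat w)\|^2\le C\left[\frac{\Delta}{\eta T}+(\eta LBG)^2+L\sigma_q\sqrt{\frac{\ln m}{B}}+\frac{G\Gamma}{B}+\eta L\Gamma(\Gamma+\rho G)\right].\tag{1}$$
Hence, for $\varepsilon\le\varepsilon_0$, there is an $\varepsilon$-successful tuning with
$$T\le C\left(\frac{L^3\Delta G\sigma_q^2\ln m}{\varepsilon^7}+\rho\,\frac{L\Delta G\Gamma}{\varepsilon^4}\right).$$

The second term of (1) cannot be removed. On the losses $\pm gw$, the model and the weights oscillate, and for large amplitudes the period grows with the amplitude. At one amplitude, of order $g\eta B$, a block takes $w$ exactly to $-w$, so the restarts never damp the oscillation. Very long blocks fail for another reason: the weights keep following a worker that is no longer the worst.

**Theorem 2.** Let $m\ge2$ and $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-successful tuning of AFL-BR has
$$T\ge c\,\frac{L^3\Delta G\sigma_q^2\ln m}{\varepsilon^7}.$$
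The proof uses only one-dimensional instances with exact gradients.

**Remark.** The best rate of AFL-BR is therefore $\Theta((\log m/T)^{1/7})$. Retuning is necessary, since by Lemma 4 the original choice $\eta\asymp T^{-3/4}$ cannot beat $T^{-1/8}$.

## 4 AFL-Com: The Exact Cost of Bidirectional Compression

Compression can displace the model by about $\eta\rho G$. Near a kink of $\Phi$, this changes the losses by about $\eta\rho G^2$. Once the change exceeds $\varepsilon^2/L$, it can hide the workers that determine the minimizer.

**Theorem 3.** Let $m\ge8$, $\varepsilon\le\varepsilon_0$ and $e^{-G/\varepsilon}\le\delta\le1$. For either compressor class, every $\varepsilon$-successful tuning of AFL-Com has
$$T\ge c\left(\frac{L^3\Delta G\sigma_q^2\ln m}{\varepsilon^7}+\rho\,\frac{L\Delta G^2}{\varepsilon^4}\right).$$

**Remark.** This matches Theorem 1 up to an absolute constant when $\sigma_w=O(G)$. In the worst case over the class, compression preserves the order of the round count exactly when $\delta\gtrsim(\varepsilon^3/\log m)^{1/2}$ for general compressors. For $\mathcal C_{\rm AI}$ with SR, the threshold is $\delta\gtrsim\varepsilon^3/\log m$.

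**Remark.** Suppose $d\ge\varepsilon^{-3}\log m$. At these thresholds, Rand-$k$ with SR transmits $O(dm\varepsilon^{-4})$ entries in total, compared with the earlier $O(dm(\log m)^{3/2}\varepsilon^{-8})$. Top-$k$ transmits $O(dm(\log m)^{1/2}\varepsilon^{-11/2})$ entries. Theorem 3 does not assert optimality for these two particular compressors.

## 5 Removing the Resonance

Draw $J$ block lengths independently and uniformly from $\{1,\dots,B\}$, and run either algorithm with these blocks. Output the iterate that follows the first round of a uniformly chosen block.

**Theorem 4.** Let $m,B\ge2$ and $\eta LB\le1/48$, with $\eta_q$ as in Theorem 1. This method uses at most $T=JB$ rounds and satisfies (1) without the term $(\eta LBG)^2$. For $\varepsilon\le\varepsilon_0$, it reaches error $\varepsilon$ with
$$T\le C\left(\frac{L^3\Delta\sigma_q^2\ln m}{\varepsilon^6}+\rho\,\frac{L\Delta G\Gamma}{\varepsilon^4}\right).$$

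**Remark.** The exponent $6$ is known for other algorithms (Section 2.1). Theorems 2 and 4 show that restarted exponential weights attain it with random block lengths and with no fixed block length.

## 6 Conclusion

We determined the worst-case round complexity of AFL-BR and AFL-Com, and traced one factor of $1/\varepsilon$ to the periodicity of the restarts. The lower bounds cover the algorithms as published, with constant step sizes and a uniformly sampled output. Varying step sizes and averaged outputs remain open.

## Appendix A. Upper-Bound Analysis

### A.1 Common Lemmas

We use these standard facts (Davis and Drusvyatskiy, 2019; Bai et al., 2026, Appendix E.1). The envelope $F$ is $G$-Lipschitz and $2L$-smooth. For $y=\operatorname{prox}(u)$,
$$\nabla F(u)=2L(u-y)\in\partial\Phi(y)=\operatorname{conv}\{\nabla R_i(y):R_i(y)=\Phi(y)\}.\tag{2}$$
Define
$$r_t=\hat e_t+\sum_ie_t^{(i)},\quad u_t=w_t-\eta r_t,\quad \mathcal E=\eta\Gamma(\Gamma+12\rho G),\quad \mathcal R=3\sigma_q\sqrt{B\ln m}+5B\mathcal E,$$
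with $r_t=0$ for AFL-BR. All lemmas are proved in Appendix C.

**Lemma 1** (Bai et al.)**.** For any fixed restart schedule, $u_{t+1}=u_t-\eta g_t$ and $\mathbb E\|r_t\|\le12\rho\Gamma$.

**Lemma 2.** For every $u$, with $y=\operatorname{prox}(u)$, there is $p\in\Delta_m$ such that for all $v$,
$$\phi(v,p)\ge F(u)+\tfrac L2\|v-y\|^2-L\|v-u\|^2.$$

**Lemma 3.** Number the rounds of a block $0,1,\dots$. If $v$ is square-integrable and determined before the samples of round $k$, then
$$\frac{\mathbb E\|u_{k+1}-v\|^2-\mathbb E\|u_k-v\|^2}{2\eta}\le\mathbb E\Big[\phi(v,q_k)-\phi(u_k,q_k)+\frac L2\|u_k-v\|^2\Big]+3\mathcal E.\tag{3}$$
For every round $n\le B-1$ of the block,
$$\mathbb E\max_{p\in\Delta_m}\sum_{k=1}^n\big[\phi(u_k,p)-\phi(u_k,q_k)\big]\le\mathcal R-3B\mathcal E.\tag{4}$$

### A.2 Proof of Theorem 1

Consider a block with rounds $0,\dots,n$. Put $y=\operatorname{prox}(u_1)$ and
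$$Y_k=\mathbb E\|u_{k+1}-y\|^2,\qquad Q=LY_0=\frac{\mathbb E\|\nabla F(u_1)\|^2}{4L},\qquad V_n=\sum_{k=1}^n\mathbb E\|u_k-u_1\|^2 .$$
We have $\phi(y,q_k)\le\Phi(y)=F(u_1)-L\|u_1-y\|^2$. Lemma 2 at $u_1$ therefore gives
$$\phi(y,q_k)+\tfrac L2\|u_k-y\|^2\le\phi(u_k,p)-L\|u_1-y\|^2+L\|u_k-u_1\|^2.$$
Sum (3) with $v=y$ over $k=1,\dots,n$ and apply (4). This gives the first inequality below, and the definition of $F$ gives the second:
$$\frac{Y_n-Y_0}{2\eta}\le-nQ+LV_n+\mathcal R,\qquad \mathbb E[F(u_{n+1})-F(u_1)]\le L(Y_n-Y_0).\tag{5}$$

For round $0$, use $\|\nabla F\|\le G$ and $\mathbb E[F(u_1)-F(u_0)]\le\eta G\Gamma$. For the other rounds, use $\|\nabla F(u_k)\|^2\le2\|\nabla F(u_1)\|^2+8L^2\|u_k-u_1\|^2$. Then
$$\sum_{k=0}^n\mathbb E\|\nabla F(u_k)\|^2\le\frac4\eta\mathbb E[F(u_0)-F(u_{n+1})]+5G\Gamma+16L^2V_n+8L\mathcal R.$$
Separating the drift from the martingale noise gives $V_n\le2B\eta^2(B^2G^2+B\sigma_w^2)$, and $L^2\eta^2B\sigma_w^2\le L\mathcal E$. Now sum over the at most $2T/B$ blocks and use
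$$\|\nabla F(w_t)\|^2\le\|\nabla F(u_t)\|^2+4LG\|w_t-u_t\|.\tag{6}$$
This proves (1). For the round bound, take
$$B=\Big\lceil \frac{CL^2\sigma_q^2\ln m}{\varepsilon^4}\Big\rceil,\qquad \eta=c\min\Big\{\frac{\varepsilon}{LGB},\frac{\varepsilon^2}{\rho LG\Gamma}\Big\},\qquad T=\Big\lceil\frac{C\Delta}{\eta\varepsilon^2}\Big\rceil.$$
The terms $G\Gamma/B$ and $\eta L\Gamma^2$ are $o(\varepsilon^2)$, and the hypotheses hold for $\varepsilon\le\varepsilon_0$. ∎

### A.3 Proof of Theorem 4

Fix a block and condition on the lengths of the earlier blocks. Run it for the full $B$ rounds. Its actual endpoint is $u_{N+1}$, where $N$ is independent and uniform on $\{0,\dots,B-1\}$. Keep the notation of A.2, and for $0\le n<B$ put
$$P_n=\sum_{k=1}^n\mathbb E[\phi(u_k,q_k)-F(u_1)],\quad M_n=\sum_{k=1}^n\mathbb E\|u_{n+1}-u_k\|^2,\quad H_n=\frac{\mathbb E[F(u_1)-F(u_{n+1})]}{2\eta L}.$$

*Two bounds on the descent.* Let $\bar Y=\max_nY_n$. Since $V_n\le4B\bar Y$, inequality (5) gives $\bar Y\le\frac32Y_0+3\eta\mathcal R$. Summing (3) with $v=y$ and using this bound yields
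$$H_n\ge nQ/4+P_n-2\mathcal R.$$
Lemma 2 at $u_{n+1}$, together with (4), yields
$$2\eta Ln\,H_n\ge-P_n-LM_n-\mathcal R.$$
If $P_n\ge0$, use the first bound. Otherwise add twice the second to it, and note that $1\le1+4\eta Ln\le2$. In both cases,
$$H_n\ge nQ/8+|P_n|/2-2LM_n-4\mathcal R.\tag{7}$$

*The movement.* Sum (3) over $v=u_1,\dots,u_k$, and apply (4) with $p=q_k$:
$$\frac{M_k-M_{k-1}}{2\eta}\le P_k-k(P_k-P_{k-1})+\frac L2M_{k-1}+\mathcal R.$$
Summed over $k\le n$, the first two terms on the right equal $2\sum_{k\le n}P_k-(n+1)P_n$. Summing again over $n$ gives
$$\sum_nM_n\le2\eta B\Big(3\sum_n|P_n|+\frac L2\sum_nM_n+B\mathcal R\Big).$$
Since $\eta LB\le1/48$, it follows that $2L\sum_nM_n\le\frac12\sum_n|P_n|+B\mathcal R$.

Averaging (7) over $n$ now gives $\frac1B\sum_nH_n\ge BQ/32-5\mathcal R$. Hence
$$\mathbb E[F(u_0)-F(u_{N+1})]\ge\frac{\eta B}{64}\,\mathbb E\|\nabla F(u_1)\|^2-10\eta L\mathcal R-\eta G\Gamma.$$
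Sum over the $J$ blocks and apply (6). For the round bound, use the tuning of A.2 with $\varepsilon/(LGB)$ replaced by $1/(LB)$. ∎

## Appendix B. Lower-Bound Analysis

Replacing $R_i(w)$ by $LG^{-2}R_i(Gw/L)$ makes $L=G=1$. It maps $(\varepsilon,\Delta,\sigma_q)$ to $(\varepsilon/G,\,L\Delta/G^2,\,L\sigma_q/G^2)$ and preserves the algorithms and both compressor classes. We work in these units.

Fix an $\varepsilon$-successful tuning with $\varepsilon\le\varepsilon_0$. A block length $B>T$ gives the same iterates as $B=T$, so assume $B\le T$. Write
$$\tau=\eta B,\qquad\beta=\eta_qB,\qquad b=\min\{1,\sqrt\Delta\},\qquad a=128\varepsilon.$$
Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(w)=\frac18\max\{-a,\min\{w,a\}\}$. Let $\tilde\psi(w)=\psi(w-a)+a^2/4$. Then $0<\tilde\psi-\psi\le\gamma:=a^2/2$ everywhere. Oracles are exact unless stated otherwise.

### B.1 Constraints on a Successful Tuning

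The identity belongs to both compressor classes, so these lemmas also apply to AFL-Com.

**Lemma 4.** We have $\eta<2\pi$, $\ \eta T\ge c\Delta/\varepsilon^2$, $\ \beta\ge c\ln m/\varepsilon^2$ and $B\ge c\sigma_q^2\ln m/\varepsilon^4$.

In particular, we may assume $B\ge256$.

**Lemma 5** (Resonance)**.** There is an absolute constant $K_1$ such that $\tau\notin[K_1\varepsilon,1024]$.

**Lemma 6** (Long blocks)**.** We have $\tau\notin[1024,\exp(\beta b^2/64)]$.

### B.2 Proof of Theorem 2

By Lemmas 4–6 and $T\ge B=\tau/\eta$,
$$\tau<K_1\varepsilon\qquad\text{or}\qquad T\ge\frac1{2\pi}\exp\Big(\frac{cb^2\ln m}{\varepsilon^2}\Big).\tag{8}$$
In the first case, Lemma 4 gives $T\ge c\Delta B/(\tau\varepsilon^2)\ge c\Delta\sigma_q^2\varepsilon^{-7}\ln m$. In the second, $e^x\ge x^4/24$ gives the same bound for $\varepsilon\le\varepsilon_0$, uniformly in $m$. ∎

### B.3 A Hard Instance for Compression

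Let $g=2^{-8}$ and $w=(x,y,z,z')$, with $w_1=(x_1,0,0,0)$. For each $s,s'\in\{\pm1\}$, take $\lfloor m/8\rfloor$ workers of each of the two types
$$\text{outer: }\ sgx+s'z/2+\psi(y),\qquad\qquad\text{inner: }\ sgx/2+s'z/2+\tilde\psi(y).$$
The at most seven remaining workers have loss $\psi(y)$. No loss depends on $z'$. Since $\Phi\ge0$ and $\Phi(w_1)\le g|x_1|+a^2$, this is an instance whenever $x_1=O(\varepsilon)$.

We consider trajectories in which $z_t=0$, the coordinate $y$ takes uncompressed steps, and $x$ is perturbed. Let $v_t$ be the $x$-component of $g_t$. Let $X_t$ be the sum of the earlier values of $x$ in the block of $t$. From now on $u_t$ and $r_t$ denote $x$-components:
$$u_t=x_1-\eta\sum_{j<t}v_j,\qquad x_t=u_t+\eta r_t.$$
By Lemma 4, we can fix $\zeta=C\varepsilon^2$ such that $g\zeta\ge4\gamma$ and $\beta g\zeta\ge12$. Put $\mu=\zeta/(\eta g)$. Call a trajectory *bad* if the expected number of rounds $t\le T$ with $|X_t|\ge B\zeta$ is at least $T/4$.

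We will use one counting fact. At most $0.6T$ rounds have position $n<B/4$ in their block, because $\lceil T/B\rceil(B/4+1)\le0.6T$.

**Lemma 7.** A bad trajectory has error at least $4\varepsilon/3$. On any trajectory of the above form, $v_t$ has the sign of $X_t$, and
$$\frac g4\tanh\frac{\eta_qg|X_t|}2\le|v_t|\le g,\qquad g-|v_t|\le42g\,e^{-|X_t|/(B\zeta)}.\tag{9}$$

A *release rule* sets $r_{t+1}=(1-\lambda_t)(r_t+v_t)$ with i.i.d. $\lambda_t\in[0,1]$. Equivalently, $x_{t+1}=(1-\lambda_t)x_t+\lambda_tu_{t+1}$. Let $K$ be a sufficiently large absolute constant.

**Lemma 8** (Steady lag)**.** If $K(1+\mu)\le D\le B/K$, then the rule $\lambda_t=1/(D+1)$, started at $x_1=g\tau/2$, is bad.

**Lemma 9** (Rare release)**.** Let $D\ge K\max\{B,\mu\}$. Let $\lambda_t$ be uniform on $[0,1]$ with probability $1/D$, and zero otherwise. This rule is bad for some $x_1=O(\varepsilon^2)$.

**Lemma 10** (Realization)**.**

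(a) Suppose a release rule with $\mathbb E\lambda_t\ge\delta$ and $x_1=O(\varepsilon)$ is bad. Then the tuning is not $\varepsilon$-successful for $\mathcal C_{\rm AI}$ with SR.

(b) Let $M=\lfloor1/(2\delta)\rfloor\ge1$. Every deterministic trajectory with $|r_{t+1}|\le g\min\{t,M\}^2$ for all $t$ is produced by AFL-Com with some $\delta$-approximate compressor.

### B.4 Proof of Theorem 3

The first term follows from Theorem 2. In the second case of (8), the second term follows from $\rho\le e^{2/\varepsilon}$. So assume $\tau<K_1\varepsilon$, which makes the starting point in Lemma 8 admissible.

It suffices to show $\rho\le C(1+\mu)$. Theorem 2 and Lemma 4 then give
$$\frac{\rho\Delta}{\varepsilon^4}\le\frac{C\Delta}{\varepsilon^4}+\frac{C\Delta}{\eta\varepsilon^2}\le CT.$$

**Additive-and-idempotent compressors.** Suppose $D_0:=1/(2\delta)\ge K^3(1+\mu)$. If $B\le D_0/K$, apply Lemma 9 with $D=D_0$. Otherwise apply Lemma 8 with $D=D_0/K^2$. In both cases $\mathbb E\lambda_t\ge\delta$, so Lemma 10(a) gives a contradiction.

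**General compressors.** Suppose $M^2\ge2K^2(1+\mu)$. If $B>M^2/2$, apply Lemma 8 with $D=M^2/(2K)$. The resulting trajectory is bad and satisfies $|r_{t+1}|\le g\min\{t,D\}$.

If $B\le M^2/2$, hold $x$ at $\pm4\zeta$ throughout each block. Use the sign $+$ in every block that meets $[1,M+1]$. In each later block, use the sign opposite to that of $\sum_{j<t}v_j$ at its first round $t$. This keeps $|\sum_{j\le t}v_j|\le g(M+B)$. Hence $|r_{t+1}|\le gt$ for $t\le M$, and $|r_{t+1}|\le g(8\mu+M+B)\le gM^2$ for all $t$. The trajectory is bad, because $|X_t|\ge B\zeta$ at all positions $n\ge B/4$.

In both cases, Lemmas 10(b) and 7 give a contradiction. ∎

## Appendix C. Proof of Lemmas

### C.1 Proofs of Lemmas 1–3

*Lemma 1.* Adding the residual recursions gives $d_t=g_t+r_t-r_{t+1}$, which is the first claim. The sum $S_t=\sum_i\mathbb E\|e_t^{(i)}\|$ satisfies $S_{t+1}\le\sqrt{1-\delta}\,(S_t+\Gamma)$, so $S_t\le2\Gamma/\delta$. Thus $\mathbb E\|\sum_id_t^{(i)}\|\le5\Gamma/\delta$, and the same recursion gives $\mathbb E\|\hat e_t\|\le10\Gamma/\delta^2$. For $\mathcal C_{\rm AI}$ with SR, the compressor fixes $\sum_id_t^{(i)}$, so $\hat e_t=0$.

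*Lemma 2.* By (2), some $p$ satisfies $\phi(y,p)=\Phi(y)$ and $\nabla_w\phi(y,p)=2L(u-y)$. By smoothness,
$$\phi(v,p)\ge\Phi(y)+2L\langle u-y,v-y\rangle-\tfrac L2\|v-y\|^2.$$
Substitute $2\langle u-y,v-y\rangle=\|u-y\|^2+\|v-y\|^2-\|v-u\|^2$.

*Lemma 3.* Apply smoothness between $w_k$ and $v+w_k-u_k$, and then the Lipschitz bound twice:
$$\langle\nabla_w\phi(w_k,q_k),v-u_k\rangle\le\phi(v,q_k)-\phi(u_k,q_k)+\tfrac L2\|v-u_k\|^2+2G\|w_k-u_k\|.$$
Expanding $\|u_k-\eta g_k-v\|^2$ gives (3).

Let $\xi_k$ be the vector of loss noises. The three-point identity for exponential weights gives, for all $p$,
$$\sum_{k<n}[\phi(w_k,p)-\phi(w_k,q_{k+1})]\le\frac{\ln m}{\eta_q}+\sum_{k<n}\Big[\langle\xi_k,q_{k+1}\rangle-\frac{\mathrm{KL}(q_{k+1}\|q_k)}{\eta_q}\Big]+\max_i\Big(-\sum_{k<n}\xi_{k,i}\Big).$$
As in Bai et al., each bracket on the right is at most $\eta_q^{-1}\ln\sum_iq_{k,i}e^{\eta_q\xi_{k,i}}$, whose mean is at most $\eta_q\sigma_q^2/2$. The maximum has mean at most $\sigma_q\sqrt{2B\ln m}$. Replacing $w_k$ by $u_{k+1}$ costs $2G\,\mathbb E\|u_{k+1}-w_k\|\le2\mathcal E$ per round. This proves (4). ∎

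### C.2 Proof of Lemma 4

When $\Phi$ is $1$-smooth, (2) gives $|F'|\ge\frac23|\Phi'|$.

*Large steps.* Suppose $\eta\ge2\pi$. Let $\nu=2\pi\lfloor\eta/2\pi\rfloor/\eta\in[\frac12,1]$ and $\omega=\nu/(2\varepsilon)$. Give every worker the loss $(2\varepsilon/\omega)\sin(\omega w)$, and start at $0$. The loss is $1$-smooth and the initial gap is at most $8\varepsilon^2$. Each step covers a whole number of periods, so $\Phi'(w_t)=2\varepsilon$ for all $t$. The error is at least $4\varepsilon/3$.

*Small steps.* Give every worker the loss $\psi$, and start at $8\Delta/a$. If $\eta T\le32\Delta/a^2$, all iterates stay above $4\Delta/a\ge a$. The error is then at least $a/12>\varepsilon$.

*A hidden worker.* Let $R_1=\tilde\psi$ and $R_i=\psi$ for $i\ge2$, so that $\Phi=\tilde\psi$. Add independent $N(0,\sigma_q^2)$ noise to the losses, and start at $0$. Since $\eta<8$,
$$w_{t+1}=(1-\eta/8)w_t+(\eta/8)\,aq_{t,1}\in[0,a].$$
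If $\mathbb Eq_{t,1}\le m^{-1/4}\le0.85$ for all $t$, then $\mathbb Ew_t\le0.85a$ and the error is at least $0.15a/12>\varepsilon$. So some round has $\mathbb Eq_{t,1}>m^{-1/4}$.

Let $n<B$ be the position of this round in its block. Let $\Xi\sim N(0,n\sigma_q^2I)$ be the accumulated noise, and let $f(v)=e^{\eta_qv_1}/\sum_ie^{\eta_qv_i}$. Then $q_{t,1}\le f(\Xi+n\gamma\mathbf e_1)$, and $\mathbb Ef(\Xi)=1/m$ by symmetry. A direct comparison gives the first bound below. A change of measure and Cauchy–Schwarz, with $f^2\le f$, give the second:
$$\mathbb Eq_{t,1}\le e^{\beta\gamma}/m,\qquad\mathbb Eq_{t,1}\le m^{-1/2}e^{B\gamma^2/(2\sigma_q^2)}.$$
Hence $\beta\gamma\ge\frac34\ln m$ and $B\gamma^2\ge\frac12\sigma_q^2\ln m$. ∎

### C.3 Proof of Lemma 5

Give $\lfloor m/2\rfloor$ workers the sign $s_i=1$ and equally many the sign $s_i=-1$. A remaining worker, if any, gets $s_i=0$. For losses $R_i=U+s_iV$ we have $\Phi=U+|V|$, and a block of AFL-BR reads
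$$w_{n+1}=w_n-\eta\big(U'(w_n)+h(\theta_n)V'(w_n)\big),\qquad\theta_{n+1}=\theta_n+\eta_qV(w_n),\qquad\theta_0=0.\tag{10}$$
Here $h=\Lambda'$ for the convex function $\Lambda(\theta)=\ln\sum_ie^{s_i\theta}$. The function $h$ is odd and increasing, $|h|\le1$, and $1-h(\theta)\le3e^{-\theta}$ for $\theta\ge0$.

Suppose $K_1\varepsilon\le\tau\le1024$. In this proof let $g=K_1\varepsilon/\tau\le1$, and take $U=0$ and $V=gw$. With $x=w/(\eta g)$ and $\alpha=\eta\eta_qg^2$,
$$x_{n+1}=x_n-h(\theta_n),\qquad\theta_{n+1}=\theta_n+\alpha x_n,\qquad x_0=A.$$
By Lemma 4, $\alpha B^2=\beta K_1^2\varepsilon^2/\tau\ge2^{12}$ when $K_1$ is large. We show that $x_B=-A$ for some $A\in[B/16,B]$.

*Step 1: for $A=B/16$, some $\theta_n$ with $1\le n\le B$ is nonpositive.* Suppose not. Then $x_n$ is nonincreasing and $\theta_n$ is concave. At $k=\lceil A/2\rceil$ we have $\theta_k\ge\alpha A^2/4\ge4$. By concavity, $\theta_n\ge2$, and hence $h(\theta_n)\ge\frac12$, for $k\le n\le B/2$. For $n>B/2$ this gives
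$$x_n\le A-\tfrac12(B/2-A/2-1)\le-B/8.$$
Therefore $\theta_B/\alpha\le(B/2+1)B/16-(B/2-1)B/8<0$, a contradiction.

*Step 2: the periodic orbit.* For $A=B$, all of $\theta_1,\dots,\theta_B$ are positive and $x_B\ge0$. By continuity, some $A^*\in[B/16,B)$ has $\min_{1\le n\le B}\theta_n=0$. At the first zero $n$ we have $x_n\le x_{n-1}<0$. This forces $n=B$, since otherwise $\theta_{n+1}<0$.

The energy $\alpha x^2/2+\Lambda(\theta)$ is convex, and each step is orthogonal to its gradient. It is therefore nondecreasing. Since $\theta_B=\theta_0$ and $x_B<0$, we get $x_B\le-A^*$. The intermediate value theorem now gives $A\in[A^*,B]$ with $x_B=-A$.

*Step 3: the error.* Start the algorithm at $\eta gA$. The initial gap is at most $(\eta gA)^2\le(K_1\varepsilon)^2\le\Delta$. By oddness, every block starts at $\pm\eta gA$. At positions $n\le B/32$ we have $|w|\ge K_1\varepsilon/32$, so
$$|F'(w)|=\min\{2|w|,g\}\ge K_1\varepsilon/1024.$$
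These positions make up at least $1/32$ of the rounds. The error thus exceeds $\varepsilon$ once $K_1>2^{15}$. ∎

### C.4 Proof of Lemma 6

Suppose $1024\le\tau\le e^{\beta b^2/64}$. We build a staircase on which the algorithm climbs one step per block.

Let $S$ vanish on $(-\infty,7b]$, with $S'(w)=(b/2-|w-7.5b|)_+$. Then $S=b^2/4$ on $[8b,\infty)$. For $\kappa\in[8b/\tau,16b/\tau]$, define $U$ and $V$ by
$$U+V=-\kappa w+\frac{b^2}8+\sum_{j\ge1\text{ odd}}S(w-8bj),\qquad U-V=-\kappa w+\sum_{j\ge0\text{ even}}S(w-8bj).$$
The losses $U+s_iV$ are $1$-smooth and $1$-Lipschitz. For $w\ge0$,
$$V(w+8b)=-V(w),\qquad U(w+8b)=U(w)+b^2/8-8b\kappa.\tag{11}$$
Since $\kappa\le b/64$, we have $\Phi\ge0$ everywhere and $\Phi(0)=b^2/8\le\Delta$. Start at $0$.

On $[0,8b]$, recursion (10) becomes
$$w_{n+1}=w_n+v-\tfrac\eta2(1-h(\theta_n))S'(w_n),\qquad\theta_{n+1}=\theta_n+\eta_q\big(b^2/16-S(w_n)/2\big),$$
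where $v=\eta\kappa\in[8b/B,16b/B]$. Consider this recursion on the whole line. We claim that every step has length in $[v/2,v]$. This is clear when $w_n\notin(7b,8b)$.

Otherwise, by induction, at least $7b/v$ earlier iterates lie in $[0,7b]$ and at most $2b/v$ lie beyond. Hence
$$\theta_n\ge\eta_q\,\frac{b^2}{16}\cdot\frac{5b}v\ge\frac{\beta b^2}{64},\qquad\text{so}\qquad\tfrac12(1-h(\theta_n))S'(w_n)\le\frac{3b}{4\tau}\le\frac\kappa2 .$$
This proves the claim. It follows that $w_B\le8b$ for the smallest $\kappa$ and $w_B\ge8b$ for the largest. Choose $\kappa$ with $w_B=8b$. By (11), each block repeats the previous one, shifted by $8b$.

On $(7.5b,7.75b)$ we have $\Phi=U-V$ and $\Phi'\ge b/8$. Let $w$ be within $b/16$ of the midpoint of this interval. Then $\operatorname{prox}(w)$ either lies in the interval or is at distance at least $b/16$ from $w$. In both cases (2) gives $|F'(w)|\ge b/8$.

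Each complete block has at least $B/128-1\ge B/256$ iterates in a shifted copy of this set. Complete blocks cover at least half of the rounds. The error is therefore at least $b/4096>\varepsilon$. ∎

### C.5 Proof of Lemma 7

Put $\theta=\eta_qgX_t$. Up to a common shift, the log-weights are $\pm\theta$ for outer workers, $\pm\theta/2+\chi$ for inner workers, and $0$ for the rest, where $0\le\chi\le\beta\gamma$. So for some $o\in[0,3.5]$,
$$v_t=g\,\frac{2\sinh\theta+e^\chi\sinh(\theta/2)}{2\cosh\theta+2e^\chi\cosh(\theta/2)+o}.$$
The first two terms of the denominator sum to at least $4$. This gives the sign of $v_t$ and the first part of (9). It also shows that the outer and inner workers together have weight at least $\frac12$.

Let $\omega_t$ be the weight outside the group of outer workers whose sign $s$ agrees with $X_t$. Then $\omega_t\le7e^{\beta\gamma-|\theta|/2}$. If $|X_t|\ge B\zeta$, the choice of $\zeta$ gives $\omega_t\le7e^{-3|X_t|/(B\zeta)}<\frac12$. Since $g-|v_t|\le2g\omega_t$, the second part of (9) follows. It is trivial when $|X_t|<B\zeta$.

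Let $\iota_t$ be the total inner weight. Then $y_{t+1}=(1-\eta/8)y_t+(\eta/8)a\iota_t\in[0,a]$. Summing this recursion gives $\sum_ty_t\le a\sum_t\iota_t$.

Now apply (2). If the proximal point of $w_t$ has $x\ne0$, then $|\partial_xF(w_t)|\ge g/2$. Otherwise only inner workers are active there, and $|\partial_yF(w_t)|\ge\frac23|\tilde\psi'(y_t)|$. In both cases $\|\nabla F(w_t)\|\ge(a-y_t)/12$.

On a bad trajectory, $\iota_t\le\frac12$ in at least a quarter of the rounds in expectation. The error is thus at least $a/96=4\varepsilon/3$. ∎

### C.6 Proof of Lemma 8

Measure $x,u,X$ in units of $\eta g$, and $v,r$ in units of $g$. Then $x=u+r$, $|v|\le1$, $|r|\le D$ and $1-|v|\le42e^{-|X|/(B\mu)}$. Constants in $O(\cdot)$ do not depend on $K$.

Suppose a block starts with $u_0=B/2+o$, where $o\in I:=[-\frac32D,\frac54D]$. We show that it ends with $u_B=-(B/2+o')$ for some $o'\in I$. The first block has $o=0$, and the argument is symmetric in sign, so it then applies to every block.

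Since $x_n\ge B/2-n-\frac52D$, we have $X_n\ge nB/20$ for $n\le n_0:=\lfloor7B/8\rfloor$. Hence $\sum_{n\le n_0}(1-v_n)=O(1+\mu)$ and $u_{n_0}\le-3B/8+O(D)$. It follows that $x_n\le-B/5$ for $n_0\le n\le B$. On this last stretch $X_n$ falls by at least $B/5$ per round, so it changes sign at most once, and
$$\sum_{n<B}(1-|v_n|)=O(1+\mu)=O(D/K).$$

Let $N$ be the first $n\in[1,B]$ with $X_n\le0$, or $N=B$ if there is none. Then
$$u_n=u_0-n+O(D/K)\quad(n\le N),\qquad u_B=u_0-N+(B-N)+O(D/K).$$
The release rule reads $r_{n+1}=Dv_n-D(r_{n+1}-r_n)$, so $\sum_{n<N}r_n=DN+O(D^2)$. Since $N\ge7B/8$,
$$X_N/N=u_0+D-N/2+O(D/K).$$
The left side is $O(1)$ if $N<B$, and it is at least $-O(1)$ if $N=B$. In both cases $B-N=2(-o-D)_++O(D/K)$. Therefore
$$o'=-o-4(-o-D)_++O(D/K).$$
The main term maps $I$ into $[-\frac54D,D]$, so $o'\in I$ for large $K$.

Finally, $|X_n|\ge B\mu$ for $20\mu\le n\le n_0$. This covers at least half of every complete block, so the trajectory is bad. ∎

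### C.7 Proof of Lemma 9

Call a round with $\lambda_t>0$ a *release*. The releases split time into *epochs* on which $x$ is constant. Fix an epoch with value $x\ne0$ and condition on the past. Its length is geometric, with point masses at most $1/D$. Until it ends, $u$ follows a deterministic path.

Let $\bar x=\min\{|x|,4\zeta\}$. From the first restart in the epoch on, $u$ is monotone. By (9) at positions $n\ge B/2$, it moves by at least
$$\eta\cdot\frac B3\cdot\frac g4\tanh\frac{3|x|}\zeta\ge\frac{B\bar x}{96\mu}$$
per block. So the path spends at most $4B+192K^{2/3}\mu$ rounds in $\{|u|\le K^{2/3}\bar x\}$. The epoch ends in this set with probability $O(K^{-1/3})$.

The next value $x'$ is uniform between $x$ and the final value $u$. Given $u$, we have
$$\mathbb E|x'|^{-1/2}\le4\max\{|x|,|u|\}^{-1/2}.$$
Indeed, if the segment is shorter than half this maximum, then $|x'|$ is at least half the maximum. Otherwise, use that $|\cdot|^{-1/2}$ averages at most $2\sqrt{2/l}$ over any segment of length $l$.

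With $W=(4\zeta/|x|)^{1/2}$, we conclude that $\mathbb EW'\le\vartheta(W+1)$, where $\vartheta=CK^{-1/3}$. Start at $x_1=4\zeta/\vartheta^2$. Let $\Sigma$ be the expected sum of $W$ over the epochs that begin by round $T$. It is finite and satisfies $\Sigma\le\vartheta+\vartheta(\Sigma+1+T/D)$. Hence $\Sigma\le4\vartheta(1+T/D)$.

The expected number of rounds with $|x_t|<4\zeta$ is therefore at most $\Sigma\min\{D,T\}\le8\vartheta T$. The expected number of rounds preceded by a release in their own block is at most $TB/D\le T/K$. Every other round with position $n\ge B/4$ has $|X_t|\ge B\zeta$. For large $K$, these are at least $T/4$ rounds in expectation. ∎

### C.8 Proof of Lemma 10

**(a)** Replace $x$ by $\langle\mathbf 1,\mathbf x\rangle/\sqrt n$ with $\mathbf x\in\mathbb R^n$. The compressor draws $\lambda_t$, keeps each coordinate of $\mathbf x$ independently with probability $\lambda_t$, and keeps $y,z,z'$. It is a $\delta$-approximate coordinate projection, so it lies in $\mathcal C_{\rm AI}$.

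With SR, $d_t=\mathcal C(\sum_ie_t^{(i)}+g_t)$. Each $\mathbf x$-entry of this input is at most $T/\sqrt n$ in absolute value. Given the past and $\lambda_t$, the $x$-component of $d_t$ thus has mean $\lambda_t(r_t+v_t)$ and variance at most $T^2/n$.

The recursion is continuous and $T$ is fixed. So as $n\to\infty$, the trajectory converges in probability to that of the release rule. Since $\|\nabla F\|$ is bounded and continuous, Lemma 7 shows that the error exceeds $\varepsilon$ for some finite $n$.

**(b)** The workers build up an oscillation in the unused coordinate $z'$, and the server accumulates it. Set $\operatorname{sgn}0=-1$. For inputs $\mathbf v\in\mathbb R^4$ with $\mathbf v_3\ne0$, define
$$\mathbf v-\mathcal C(\mathbf v)=(1-\delta)\,\frac{|\mathbf v_3|+|\mathbf v_4|}2\,\big(0,\,0,\,\operatorname{sgn}\mathbf v_3,\,-\operatorname{sgn}\mathbf v_4\big).$$
Its squared norm is at most $(1-\delta)\|\mathbf v\|^2$. Elsewhere let $\mathcal C$ be the identity, except at finitely many server inputs specified below.

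By induction, an outer or inner worker has residual $a_t^{(i)}(0,0,s',(-1)^t)$, where $a_{t+1}^{(i)}=(1-\delta)(a_t^{(i)}+q_{t,i}/4)$. The other workers have zero residual. Workers that differ only in $s'$ have equal weights, so the third coordinates cancel in the sum.

Put $Z_t=\sum_ia_t^{(i)}$ and $n_t=\min\{t,M\}$. By the weight bound in C.5, $Z_{t+1}\ge(1-\delta)(Z_t+\frac18)$, so $Z_{t+1}\ge n_t/16$. The server receives
$$\hat g_t=\big(v_t,\ \partial_y\phi(w_t,q_t),\ 0,\ (-1)^t(Z_t+Z_{t+1})\big).$$

We choose the server residuals inductively in the form $\hat e_t=(r_t,0,0,(-1)^tb_t)$, with $b_t\ge0$ and $\|\hat e_t\|\ge n_{t-1}^2/128$. Such residuals produce the required trajectory.

The hypothesis gives $|r_t|\le\|\hat e_t\|/2$, and hence $b_t\ge\frac{\sqrt3}2\|\hat e_t\|$. Projecting onto the direction of $\hat e_t$, or onto the fourth axis when $t=1$, gives
$$\|\hat e_t+\hat g_t\|\ge\|\hat e_t\|+\frac{\sqrt3}{32}n_t-\frac g2\ge\frac{n_{t-1}^2}{128}+\frac{n_t}{20}.$$
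Since $n_t^2-(1-\delta)n_{t-1}^2\le\frac52n_t$ and $\delta\le\frac12$, we obtain
$$\sqrt{1-\delta}\,\|\hat e_t+\hat g_t\|>n_t^2/128.$$

So a nondegenerate interval of values $b_{t+1}$ satisfies both the induction hypothesis and the contraction inequality. Pick one for which the next server input differs from all earlier ones, and set
$$\mathcal C(\hat e_t+\hat g_t)=\hat e_t+\hat g_t-\hat e_{t+1}.$$
Server inputs have $\mathbf v_3=0$ and $\mathbf v_4\ne0$, which no worker input has. Hence $\mathcal C$ is a well-defined $\delta$-approximate compressor. ∎
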